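\documentclass[letterpaper,conference]{ieeeconf}
\usepackage{amsthm,amsmath,amssymb,mathtools}
\usepackage{cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\epsilon}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\Sk}{Sk}
\DeclareMathOperator{\diag}{diag}

\title{\LARGE \bf Closed-Loop Poles and the Stability Margin of Linear Quadratic Control Under Time-Varying Cost Manipulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a linear quadratic agent that keeps re-learning its cost while an attacker keeps changing the falsification. Each false cost is a positive definite quadratic form that misreports the total cost of every trajectory from rest by at most a fraction $\eps$. Every gain the agent computes is stabilizing, yet the loop can be unstable. We define an explicit number $\kappa$ from the optimal closed-loop poles and show that any controllable plant, and any fleet of copies of it, remains stable when $\eps$ is below a universal constant times $1/\kappa$. For every single-input plant with $n$ states, this is tight up to a factor $O(\log^{3/2}n)$ once the fleet has $4n+4$ copies. The matching attack uses false costs that couple copies, states and inputs.

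We also determine the worst margin over all plants with $n$ states: it is $(\pi/2+o(1))/n$. This value is approached by a single open-loop stable plant with two inputs, when only the state weight is falsified and every cost signal has relative error at most $\eps$. The same attack destabilizes a batch learner that refits in epochs, and exact policy iteration.
\end{abstract}

\section{Introduction}

A controller that learns its objective from cost signals can be misled through those signals. Huang and Zhu \cite{HZ} demonstrated this for Linear-Quadratic-Gaussian (LQG) control. They asked how much falsification an attacker needs and which outcomes lie beyond its reach. For an attacker who commits to one false cost, they bounded the change in the policy, characterized the policies that can be taught, and misled a batch reinforcement learning (RL) agent and an adaptive dynamic programming (ADP) agent.

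One outcome is out of reach for that attacker. Every positive definite undiscounted cost has a stabilizing optimal gain, so a fixed lie cannot destabilize the plant. An agent that continues to learn, however, can be told different lies at different times. We ask how large such lies can be before stability is lost, and which feature of the plant decides this.

The answer is expressed through the arrangement of the optimal closed-loop poles, summarized by one number $\kappa$. A relative falsification of order $1/\kappa$ is safe for every plant, however many copies of it are learned jointly (Theorem~\ref{Th:Safe}). For every single-input plant with $n$ states, a falsification larger by a factor $O(\log^{3/2}n)$ destroys the exponential stability of $4n+4$ copies (Theorem~\ref{Th:Attack}). The margin of such fleets is thus determined plant by plant, up to that factor. It is about $n^{-1/2}$ unless some poles are extremely slow, and every exponent between $1/2$ and $1$ occurs. In this converse, falsification is measured on total costs and cross terms are allowed.

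For the worst plant we obtain the exact asymptotic value $\pi/(2n)$ (Theorem~\ref{Th:Sharp}). Here the attack needs neither copies nor cross terms, and it keeps each individual cost signal accurate.

\textbf{Related works:}
The attack model comes from \cite{HZ}, which follows work on cost falsification in Q-learning \cite{HZ19} and batch control \cite{Ma}. Recent papers characterize reward poisoning in linear Markov decision processes \cite{Ag}, deceive data-driven regulators through an injected input \cite{Fo}, and destabilize data-driven synthesis by poisoning state data \cite{Di}. Our attacker touches only the cost. The classical margins of the optimal regulator \cite{Ka,SA} concern perturbations of the loop rather than of the objective.

The closest earlier results that we know concern one fixed perturbation of a spectrum. Anderson and Green \cite{AG} gave degree-dependent gain and phase error bounds for rational functions. Boche and Pohl \cite{BP} showed that the sensitivity of polynomial spectral factorization grows with the degree. We need matrix bounds that are local in frequency, have the sharp constant, and survive switching.

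Several of our tools are borrowed. Lemma~\ref{Lem:Dual} adapts the duality argument in Rantzer's proof of the Kalman--Yakubovich--Popov lemma \cite{Ra}. Passing to copies in order to make a quadratic test exact resembles the lifting in \cite{BFT}. The proof of Theorem~\ref{Th:Safe} is a chaining argument \cite{Ta}. We also use Kiefer--Wolfowitz designs \cite{KW} and Clark's quadrature \cite{Cl}.

\textbf{Notation:}
A prime denotes the transpose and a star the conjugate transpose. Matrix norms are spectral norms. We write $a\lesssim b$, or $a=O(b)$, when the implied constant is universal. On the unit circle $\T$, the length $|I|$ of an arc and the distance $d$ are normalized so that $|\T|=1$. The projection of $L^2(\T)$ onto the Hardy space $H^2$ is $P_+$. The conjugate function of a real $f$ is $\tilde f=2\operatorname{Im}P_+f$.

\textbf{Organization of the paper:}
Section~\ref{Sec:Prelim} sets up the model. Section~\ref{Sec:Main} states and proves the three theorems. Section~\ref{Sec:Learn} treats the two learners, and Section~\ref{Sec:Ex} gives examples. Four technical lemmas are proved in the Appendix.

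\section{LQ Control with General Quadratic Cost: Preliminaries}\label{Sec:Prelim}

Consider the system $x_{t+1}=Ax_t+Bu_t$ with $(A,B)$ controllable. A \emph{cost} is a positive definite quadratic form $c(x,u)$, for example $x'Dx+u'Eu$. A \emph{plant} is a system together with its true cost. The optimal gain $K$ is the unique stabilizing gain for which
\begin{equation}\label{Eq:Bellman}
c(x,u)+x_+'Px_+-x'Px=(u-Kx)'R(u-Kx)
\end{equation}
for some $P,R\succ0$, where $x_+=Ax+Bu$. We write $K_0,R_0$ for the true cost and set $A_c=A+BK_0$.

Additive noise and linear cost terms do not affect $K$, so we omit them. A discount factor $\gamma$, as in \cite{HZ}, is covered by applying the results to $(\sqrt\gamma A,\sqrt\gamma B)$.

\begin{definition}
Let $0\le\eps<1$. A cost $c^\dag$ is an \emph{$\eps$-falsification} of $c$ if
\[
\Big|\sum_{t\ge0}(c^\dag-c)(x_t,u_t)\Big|\le\eps\sum_{t\ge0}c(x_t,u_t)
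\]
along every square-summable trajectory with $x_0=0$. It is \emph{stagewise} if $|c^\dag-c|\le\eps c$ everywhere.
\end{definition}

A \emph{fleet} of size $N$ consists of $N$ copies of the system, with the sum of their costs. It is itself a plant. The vehicle in \cite{HZ}, for instance, is a fleet of three single-input axes. At each time $t$ the attacker supplies an $\eps$-falsification of the fleet's cost, and the agent applies its optimal gain: $u_t=K_tx_t$.

\begin{definition}
The \emph{margin} $\eps_N$ is the supremum of all $\eps<1$ for which the fleet of size $N$ is exponentially stable, uniformly over all sequences of $\eps$-falsifications.
\end{definition}

The margin is nonincreasing in $N$, because the attacker can leave extra copies alone.

\subsection{The Return Difference}

Let $\lambda_1,\dots,\lambda_n$ be the roots of the \emph{minimal} polynomial of $A_c$, with multiplicity. They do not depend on $N$. The degree $n$ is at most the number of states, with equality for one input. Define
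\begin{gather*}
q(z)=\prod_j(1-\bar\lambda_jz),\qquad \Theta(z)=\frac{\prod_j(z-\lambda_j)}{q(z)},\\
g(z)=1-|\Theta(z)|^2,\qquad \cR=\{p/q:\deg p\le n\}.
\end{gather*}
The subspace $\{p/q:\deg p<n\}$ of $H^2$ has the reproducing kernel
\begin{equation}\label{Eq:Kernel}
k_z(\zeta)=\frac{1-\overline{\Theta(z)}\Theta(\zeta)}{1-\bar z\zeta},\qquad
\|k_z\|_2^2=\frac{g(z)}{1-|z|^2}.
\end{equation}
Let $\cW_\eps$ be the set of square matrices $W$ over $\cR$ such that
\begin{equation}\label{Eq:Class}
(1-\eps)I\preceq W(z)^*W(z)\preceq(1+\eps)I,\qquad |z|\le1.
\end{equation}

\begin{lemma}\label{Lem:Return}
If $K$ and $R$ belong to an $\eps$-falsification, then $\cW_\eps$ contains
\begin{equation}\label{Eq:W}
W(z)=R^{1/2}\big[I-z(K-K_0)(I-zA_c)^{-1}B\big]R_0^{-1/2}.
\end{equation}
\end{lemma}
\begin{proof}
The entries of $W$ lie in $\cR$. Its determinant is a nonzero multiple of $\det(I-z(A+BK))/\det(I-zA_c)$, so $W$ is invertible on the closed disk. Trajectories from rest are parametrized by $v=R_0^{1/2}(u-K_0x)\in\ell^2$. By (\ref{Eq:Bellman}), their true and false total costs are $\|v\|_2^2$ and $\|Wv\|_2^2$, with $z$ acting as the delay. This gives (\ref{Eq:Class}) on $\T$. The maximum principle for $W$ and $W^{-1}$ extends it to the disk.
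\end{proof}

Put $\hat\eps=\eps/\sqrt{1-\eps}$. Lemma~\ref{Lem:Osc} in the Appendix shows that every $W\in\cW_\eps$ satisfies
\begin{equation}\label{Eq:Deriv}
(1-|z|^2)\,\|dW/dz\|\le\hat\eps\,g(z).
\end{equation}

\subsection{Lyapunov Functions and Cancellation}

\begin{lemma}\label{Lem:Dual}
At least one of the following holds.
\begin{enumerate}
\item A positive definite quadratic form in $x$ is contracted by a fixed factor less than one under the gain of every $\eps$-falsification.
\item On a finite probability space there are a random $W\in\cW_\eps$, deterministic points $w_k\in\T$, and random vectors $\xi_k$, mutually orthogonal in $L^2$ and not all zero, such that
\begin{equation}\label{Eq:Cancel}
\sum_kW(w_k)\xi_k=0.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
The pairs $(K,R)$ in Lemma~\ref{Lem:Return} are bounded, by (\ref{Eq:Class}) and controllability. Pass to their closure, on which (\ref{Eq:W}) still lies in $\cW_\eps$. Consider the compact set of matrices $x_+x_+'-xx'$ with $\|x\|=1$ and $x_+=(A+BK)x$.

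If its convex hull misses $0$, separation gives a symmetric $X$ with $(A+BK)'X(A+BK)-X\preceq-I$ for all these $K$. Taking $K=K_0$ shows that $X\succ0$. This is 1).

Otherwise some finitely supported random $(x,K,R)$ has $\mathbb E x_+x_+'=\mathbb Exx'$. The coordinates of $x$ and $x_+$ then have the same Gram matrix in complex $L^2$, so a unitary operator maps the former to the latter. Let $e_k$ be an orthonormal eigenbasis, with eigenvalues $\bar w_k$. Expand $x=\sum x_ke_k$ and $(K-K_0)x=\sum v_ke_k$. Then $\bar w_kx_k=A_cx_k+Bv_k$, that is, $x_k=w_k(I-w_kA_c)^{-1}Bv_k$. Hence $\xi_k=R_0^{1/2}v_ke_k$ satisfy (\ref{Eq:Cancel}). They are not all zero because $x\neq0$.
\end{proof}

\section{LQ Control with Time-Varying Manipulated Costs}\label{Sec:Main}

We answer three questions.
\begin{enumerate}
\item How much falsification can a given plant certainly tolerate?
\item Can an attacker succeed with little more than that?
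\item What is the smallest margin among plants of a given order?
\end{enumerate}

\subsection{Fundamental Limits}

Bisect $\T$ repeatedly into half-open dyadic arcs. For an arc $I$ with midpoint $w_I$, put $z_I=(1-|I|)w_I$ and $g_I=g(z_I)$. Define
\begin{equation}\label{Eq:Kappa}
\kappa=\sup_\mu\sum_Ig_I\sqrt{\mu(I)},
\end{equation}
where $\mu$ ranges over finitely supported probability measures on $\T$. By the Cauchy--Schwarz inequality, $\kappa$ is the value at $I=\T$ of the recursion
\[
\kappa_I=g_I+\sqrt{\kappa_{I_-}^2+\kappa_{I_+}^2}
\]
over the two halves $I_\pm$ of $I$, started from zero at a depth tending to infinity. Lemma~\ref{Lem:Poles} gives $1\lesssim\kappa\lesssim n$.

\begin{theorem}\label{Th:Safe}
For every plant and every $N$, we have $\eps_N\gtrsim1/\kappa$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{Lem:Dual} to the fleet, with $\eps\le1/2$, and suppose that (\ref{Eq:Cancel}) holds. Put $\xi_I=\sum_{w_k\in I}\xi_k$ and normalize so that $\|\xi_\T\|=1$. By orthogonality, $\mu(I)=\|\xi_I\|^2$ is a probability measure. Let $\hat I$ be the parent of $I$. Telescoping gives
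\[
0=W(0)\xi_\T+\sum_{I\ne\T}\big(W(z_I)-W(z_{\hat I})\big)\xi_I.
\]
The points $z_I$ and $z_{\hat I}$ are at bounded hyperbolic distance. By the Schwarz--Pick lemma, $g$ changes by at most a constant factor over such a distance. So (\ref{Eq:Deriv}) gives $\|W(z_I)-W(z_{\hat I})\|\lesssim\eps g_I$, and therefore $\sqrt{1-\eps}\lesssim\eps\kappa$. When $\eps\kappa$ is small this is impossible, and alternative 1) holds.
\end{proof}

\subsection{A Matching Attack for Every Single-Input Plant}

\begin{theorem}\label{Th:Attack}
For every single-input plant with $n$ states and every $N\ge4n+4$,
\[
\frac1\kappa\lesssim\eps_N\lesssim\frac{\log^{3/2}(2n)}{\kappa}.
\]
\end{theorem}

We regard $2m$ real copies as $m$ complex copies, with state in $\mathbb C^n\otimes\mathbb C^m$. A positive definite Hermitian form is then a cost for the real fleet. The next lemma turns a cancellation into an attack, by rotating one false cost among the copies.

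\begin{lemma}\label{Lem:Rotate}
Suppose that the plant has one input, and let $W\in\cW_\eps$ be $m\times m$.
\begin{enumerate}
\item The fleet of size $2m$ has an $\eps$-falsification whose gain $K$ makes the bracket in (\ref{Eq:W}) equal to $W(0)^{-1}W(z)$.
\item If $\sum_kW(w_k)v_k=0$ for some $w_k\in\T$ and nonzero orthogonal $v_k\in\mathbb C^m$, then $\eps_{2m}\le\eps$.
\end{enumerate}
\end{lemma}
\begin{proof}
1) By controllability, the constant $1$ and the entries of $z(I-zA_c)^{-1}B$ form a basis of $\cR$. This determines $K$. It is stabilizing because $\det W$ has no zero in the closed disk. Let $X\succ0$ be a strict Lyapunov matrix for its closed loop, and set
\[
c^\dag=R_0\|W(0)(u-Kx)\|^2+\delta(x^*Xx-x_+^*Xx_+).
\]
The second term is positive definite on the kernel of the first, so $c^\dag$ is a cost for small $\delta>0$. By (\ref{Eq:Bellman}) its gain is $K$, and its total along a trajectory from rest is $\|Wv\|_2^2$.

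2) Choose a unitary $U$ with $Uv_k=\bar w_kv_k$, and let
\[
x_0=\sum_kw_k(I-w_kA_c)^{-1}B\otimes v_k\ne0.
\]
The hypothesis says that $(K-K_0)x_0=\sum_kv_k$. Hence the next state under $K$ is $(I\otimes U)x_0$. The dynamics and the true cost are invariant under $U$. So $c^\dag((I\otimes U^{-t})x,U^{-t}u)$ is an $\eps$-falsification for each $t$. This sequence produces $x_t=(I\otimes U^t)x_0$, which does not decay.
\end{proof}

\begin{proposition}\label{Prop:Root}
Every single-input plant has $\eps_{4n+4}\le2/\sqrt{n+1}$.
\end{proposition}
\begin{proof}
Choose a probability measure $\mu$ on $\T$ that maximizes the Gram determinant of a basis of $\cR$. The Gram matrices lie in a real space of dimension $2n+1$. By Carath\'eodory's theorem we may assume that $\mu$ has $m\le2n+2$ atoms $w_k$, with masses $\mu_k>0$. Let $\Gamma(z,w)$ be the reproducing kernel of $\cR$ in $L^2(\mu)$. Differentiating the determinant toward a point mass gives $\Gamma(z,z)\le n+1$ on $\T$, while $\sum\mu_k\Gamma(w_k,w_k)=n+1$.

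Let $v_k$ be $\sqrt{\mu_k}$ times the $k$th coordinate vector, and let $v=\sum v_k$. Let $\psi(z)$ be the row with entries $\sqrt{\mu_k}\,\Gamma(z,w_k)/(n+1)$. Then $\|v\|=1$, $\sum\psi(w_k)v_k=1$, and $\|\psi\|\le\eta\coloneqq(n+1)^{-1/2}$ on the disk. Apply Lemma~\ref{Lem:Rotate} to $W=(I-v\psi)/\sqrt{1+\eta^2}$, with $\eps=2\eta/(1+\eta^2)$.
\end{proof}

A stronger attack is available when poles line up along radii. For $w\in\T$ and $0<r\le1$, define
\[
\ell(w,r)=\int_0^rg((1-y)w)\,\frac{dy}{y}.
\]
Call a family $(w_k,r_k)_{k\le M}$ \emph{separated} if $d(w_k,w_l)\ge\max(r_k,r_l)$ for $k\ne l$. Let $\kappa_*$ be the supremum of $\sqrt M\min_k\ell(w_k,r_k)$ over separated families. Lemma~\ref{Lem:Poles} shows that, for any separated family,
\begin{equation}\label{Eq:Pack}
\sum_k\ell(w_k,r_k)\lesssim n,\qquad\text{and}\qquad\kappa\lesssim\kappa_*\log(2n).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{Th:Attack}]
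By Theorem~\ref{Th:Safe} and (\ref{Eq:Pack}), it suffices to prove
\begin{equation}\label{Eq:Star}
\eps_{4n+4}\lesssim\sqrt{\log(2n)}/\kappa_*.
\end{equation}
Take a separated family with $\ell=\min_k\ell(w_k,r_k)$ and $\ell\sqrt M\ge\kappa_*/2$. Let $C_0$ be a large universal constant. If $\ell\le C_0\log(2n)$, then $M\ell\lesssim n$ gives $\kappa_*^2\lesssim n\log(2n)$, and Proposition~\ref{Prop:Root} proves (\ref{Eq:Star}). Assume from now on that $\ell>C_0\log(2n)$, so that $M\le n$. The implied constants below do not depend on $C_0$.

\emph{Step 1: one perturbation per frequency.} Put $h_k=r_k/n^2$ and
\[
\phi_k(w_ke^{it})=-\sin t\int_{1-h_k}^1|k_{rw_k}(w_ke^{it})|^2\,dr.
\]
Then $|q|^2\phi_k$ is a real trigonometric polynomial of degree at most $n$, so $P_+\phi_k\in\cR$. From (\ref{Eq:Kernel}),
\[
|\phi_k(\zeta)|\lesssim\min\{1,h_k/d(\zeta,w_k)\}.
\]
At most one $k$ has $d(\zeta,w_k)<r_k/2$, so $\sum_k|\phi_k|\lesssim1$.

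Conjugation has the kernel $\cot(t/2)$, and $\sin t\cot(t/2)=2-(1-\cos t)$. Also $(1-\cos t)|k_{rw_k}(w_ke^{it})|^2\le8$. Thus (\ref{Eq:Kernel}) gives
\[
a_k\coloneqq\tilde\phi_k(w_k)\ge\ell(w_k,h_k)-8\ge\ell-2\log n-8\ge\ell/2.
\]

For $l\ne k$, the function $f=(\zeta-w_l)\phi_l$ satisfies $\|f\|_\infty\lesssim h_l$, and $P_+f-(\zeta-w_l)P_+\phi_l$ is constant. Apply (\ref{Eq:Radial}) and the first bound in (\ref{Eq:Pack}) to the Blaschke product $z\Theta$. This yields
\[
|w_k-w_l|\,|P_+\phi_l(w_k)|=|P_+f(w_k)-P_+f(w_l)|\lesssim nh_l.
\]
Hence $|\tilde\phi_l(w_k)|\lesssim1/n$.

\emph{Step 2: prescribing phases.} Let $\theta\le10/\sqrt M$ and $\theta_k\in[-\theta,\theta]$. The function $\phi=\sum_k2\theta_k\phi_k/a_k$ satisfies $\|\phi\|_\infty\le\eps$, where
\[
\eps=O(\theta/\ell)=O(1/\kappa_*).
\]
By the Fej\'er--Riesz theorem there is a scalar $W\in\cW_\eps$ with $|W|^2=1+\phi$ on $\T$ and $W(0)>0$. It depends continuously on $(\theta_k)$, and its argument is half the conjugate function of $\log(1+\phi)$.

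Since $1-|\Theta|^{2j}\le jg$, the bound (\ref{Eq:Radial}) for $\Theta^j$ shows that the conjugate function of $\phi^j$ is at most $2j\eps^j\kappa_*$ in modulus. The nonlinear terms of the logarithm therefore contribute $O(\eps^2\kappa_*)=O(\eps)$. With Step 1, this gives
\begin{equation}\label{Eq:Phase}
\log W(w_k)=i\theta_k+O(\theta/\ell)\qquad\text{for all }k.
\end{equation}

\emph{Step 3: few frequencies.} If $M<8$, take $\theta=\pi$. By (\ref{Eq:Phase}) and continuity, there are two choices of $W$ for which $W(w_1)/W(0)$ has arguments $\pi/2$ and $-\pi/2$. Lemma~\ref{Lem:Rotate} gives two gains. For a convex combination of them, the bracket in (\ref{Eq:W}) vanishes at $w_1$, so the closed loop has an eigenvalue on $\T$. Powers of that closed-loop matrix are averages of switched products. These products cannot decay uniformly, so $\eps_2\le\eps$.

\emph{Step 4: many frequencies.} If $M\ge8$, choose a power $m\ge4$ of $4$ with $2m\le M<8m$, and take $\theta=\pi/\sqrt m$. Let $H$ be the $m\times m$ Kronecker power of $\mathbf 1\mathbf 1'-2I_4$. It has entries $\pm1$, orthogonal columns, and row sums $\sqrt m$. Let $v_1,\dots,v_{2m}$ be the orthogonal columns of
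\[
\begin{bmatrix}H&iH\\H&-iH\end{bmatrix}.
\]
Fix a row $(\sigma,\pm i\sigma)$ of this matrix. For $k\le m$, prescribe $\theta_k=\sigma_ks$ and $\theta_{m+k}=\sigma_kt$, where $|s|,|t|\le\theta$, and set the remaining phases to zero. By (\ref{Eq:Phase}), the corresponding coordinate of $\sum_kW(w_k)v_k$ is
\[
(\sqrt m\cos s\mp m\sin t)+i(m\sin s\pm\sqrt m\cos t),
\]
up to an error $O(\sqrt m/\ell)$, which is less than $\sqrt m$.

Since $m\sin\theta\ge2\sqrt m$, the real part has opposite signs on the sides $t=\pm\theta$, and the imaginary part has opposite signs on the sides $s=\pm\theta$. By the Poincar\'e--Miranda theorem, this coordinate vanishes for some $(s,t)$. Choose one scalar $W$ for each row in this way, and place them on a diagonal. Lemma~\ref{Lem:Rotate} gives $\eps_{4m}\le\eps$. As $4m\le2n$, this proves (\ref{Eq:Star}).
\end{proof}

\subsection{The Sharp Universal Margin}

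\begin{theorem}\label{Th:Sharp}
Let $n\ge3$.
\begin{enumerate}
\item If the minimal polynomial of $A_c$ has degree at most $n$, then for every $N$,
\[
\eps_N\ge\frac1n\Big(\frac\pi2-O(n^{-1/6}\log n)\Big).
\]
\item Let $\sin\frac{\pi}{2n-3}<\eps<1$, and let $\tau\ge1$ be an integer. There is a plant with $n$ states, two inputs, Schur stable $A$ and cost $x'Dx+u'u$ that has two stagewise $\eps$-falsifications $x'D^\pm x+u'u$ with the following property. Alternating their gains every $\tau$ steps produces an exponentially growing trajectory.
\end{enumerate}
Hence the infimum of $\eps_1$ over plants with $n$ states is $(\pi/2+o(1))/n$. The same holds if only stagewise falsifications are allowed.
\end{theorem}

Part 1) rests on two lemmas in the Appendix. Lemma~\ref{Lem:Ray} says that $W$ stays close to a unitary matrix that turns by at most about $\eps$ per pole. Lemma~\ref{Lem:Tree} says that a cancellation requires a total turn of about $\pi/2$.

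\begin{proof}[Proof of 1)]
By adding roots at zero, we may assume that $\Theta$ has degree $n$. We may also assume that $n$ is large and $\eps\le2/n$. Suppose that (\ref{Eq:Cancel}) holds.

\emph{Step 1: reduction to $n$ frequencies.} Letting $|z|\to1$ in (\ref{Eq:Deriv}) gives $\|dW/dz\|\le\hat\eps|d\Theta/dz|$ on $\T$. Split $\T$ into $n$ half-open arcs, on each of which $\arg\Theta$ increases by $2\pi$. Let $\hat\xi_j$ and $\eta_j$ be the sums of $\xi_k$ and of $W(w_k)\xi_k$ over the $j$th arc, and let $\hat w_j$ be its initial point. Write $W(w_k)-W(\hat w_j)$ as an integral along the arc. Every partial sum of the $\xi_k$ in the arc has norm at most $\|\hat\xi_j\|$, so
\[
\|\eta_j-W(\hat w_j)\hat\xi_j\|\le2\pi\hat\eps\|\hat\xi_j\|,\qquad\sum_j\eta_j=0.
\]
Map the disk to the right half-plane by a M\"obius transformation that sends the $\hat w_j$ to finite points $i\omega_j$. Keeping the names $W$ and $\Theta$, set
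\begin{equation}\label{Eq:GL}
G=\frac{1-|\Theta|^2}{1+|\Theta|^2},\qquad
L(\omega,h)=\frac1\pi\int_0^hG(y+i\omega)\frac{dy}y.
\end{equation}

\emph{Step 2: a short tree.} Let $\ell_0=n^{1/6}$. Start with $S=\{1\}$ and $h_1=\infty$. Repeatedly take an unprocessed index $j$ for which $\omega_j$ is farthest from $\{\omega_k:k\in S\}$. Let $h_j$ be this distance and $p(j)\in S$ a nearest index. Add $j$ to $S$ if $L(\omega_j,h_j)>\ell_0$. The successive distances do not increase, so $h_j\le h_{p(j)}$.

Let $M=|S|$ at the end. We claim that
\begin{equation}\label{Eq:Length}
\Lambda\coloneqq\sum_{j\in S}L(\omega_j,h_j)\le n+M(2+\log n).
\end{equation}
Since $G\le1$, the ranges $h_j/n\le y\le h_j$ contribute at most $M\log n$. For the rest, note that $G=\tanh(-\log|\Theta|)$ and that $\tanh$ is subadditive. Thus
\[
\frac{G(y+i\omega)}y\le\sum_{a+ib}\frac{2a}{y^2+a^2+(\omega-b)^2},
\]
where the sum runs over the $n$ zeros of $\Theta$. At height $y$, the points $\omega_j$ with $j\in S$ and $h_j>ny$ are more than $ny$ apart. At most one of them is within $ny/2$ of $b$. Each zero therefore contributes at most
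\[
\frac1\pi\int_0^\infty\Big(\frac{2a}{a^2+y^2}+\frac{2aM}{a^2+n^2y^2/4}\Big)dy=1+\frac{2M}n.
\]
This proves (\ref{Eq:Length}). Since $\Lambda\ge(M-1)\ell_0$, it also gives $M\lesssim n/\ell_0$.

\emph{Step 3: angles.} Let $Q_j(y)$ be the random unitary path of Lemma~\ref{Lem:Ray} at $\omega_j$, viewed as a unitary operator on $L^2$. For each $j\in S$, form a path whose vertices $(j,y)$ have the heights $0$, $h_j$ if it is finite, and all $h_l$ with $p(l)=j$. For $j\ne1$, join $(j,h_j)$ to $(p(j),h_j)$. The result is a tree. Label the vertex $(j,y)$ by $Q_j(y)$.

In the half-plane, (\ref{Eq:Deriv}) gives $\|dW/ds\|\le\eps/\operatorname{Re}s$. Hence $\|Q_j(h_j)-Q_{p(j)}(h_j)\|\le11\eps$ for every $j\ne1$. Together with the deterministic speed bound in Lemma~\ref{Lem:Ray}, this provides edge angles whose total is
\[
\alpha\le\eps(1+O(\eps))\Lambda+O(\eps M)\le\eps n+O(n^{-1/6}\log n).
\]
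Assign $j$ to the vertex $v(j)=(j,0)$ if $j\in S$, and to $(p(j),h_j)$ otherwise. In the second case $L(\omega_j,h_j)\le\ell_0$. So in both cases $\|\eta_j-Q_{v(j)}\hat\xi_j\|\le\delta\|\hat\xi_j\|$ with $\delta\lesssim\eps\ell_0$, and $\delta\sqrt n\lesssim n^{-1/3}$.

If $\eps n\le\pi/2-Cn^{-1/6}\log n$ for a large constant $C$, then $\alpha<\pi/2$ and $\sin\alpha+\delta\sqrt n<1$. Lemma~\ref{Lem:Tree} then contradicts $\sum\eta_j=0$. Thus alternative 1) of Lemma~\ref{Lem:Dual} holds.
\end{proof}

\begin{proof}[Proof of 2)]
Decrease $\eps$ if necessary, so that $\eps=\sin\eta$ with $\eta<\pi/2$ and $\pi<(2n-3)\eta<2\pi$. We first work in continuous time.

\emph{Step 1: the plant.} For $1\le j\le n-2$, let $\beta_j(s)=(s-a_j)/(s+a_j)$, where $a_1>a_2>\dots>0$ are chosen below. Put $F_j=\diag(1,\beta_j)$ for odd $j$ and $F_j=\diag(\beta_j,1)$ for even $j$, and let $F=\prod_jF_j$. Let $\dot x=Ax+Bu$, with output $y\in\mathbb R^2$, be a minimal realization of $F(s)/s$. It has $n$ states. The true cost is $\|y\|^2+\|u\|^2$, and the false costs add $\pm2\eps y_1y_2$. Call their optimal gains $K^\pm$.

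\emph{Step 2: spectral factors.} Let $Z$ be the symmetric matrix with diagonal entries $\cos(\eta/2)$ and off-diagonal entries $\sin(\eta/2)$. Define $W_0=sI+Z$ and
\[
W_j=\big(I+(\beta_j^{-1}-1)e_je_j'\big)W_{j-1}F_j.
\]
Here $e_j$ is a real unit vector orthogonal to the column of $W_{j-1}(a_j)$ that $F_j$ leaves unchanged. This choice removes the pole at $a_j$. The first factor is unitary on the imaginary axis, and $\det W_j=\det W_0$. So $W=W_{n-2}$ is analytic and invertible in the closed right half-plane, equals $sI+O(1)$ at infinity, and satisfies
\[
W^*W=\omega^2I+F^*Z^2F\qquad\text{at }s=i\omega.
\]
By Kalman's return difference identity, $W^+=s[I-K^+(sI-A)^{-1}B]$ has the same properties. The maximum principle, applied to $W^+W^{-1}$ and its inverse, gives $W^+=W$. Likewise $W^-=JWJ$, where $J=\diag(1,-1)$.

Write the columns of $Z$ as $(\cos\theta_1,\sin\theta_1)'$ and $(-\sin\theta_2,\cos\theta_2)'$, with $\theta_1=-\theta_2=\eta/2$. In the limit $a_j\to0$, the passage from $W_{j-1}(0)$ to $W_j(0)$ keeps one column and reflects the other in the line orthogonal to it. Odd steps send $\theta_2$ to $2\theta_1-\theta_2$, and even steps send $\theta_1$ to $2\theta_2-\theta_1$. After $j$ steps, the angle last changed equals $(j+\frac12)\eta$. For $j=n-2$ it lies in $(\pi/2,\pi)$. Choosing $a_1,a_2,\dots$ successively small enough therefore makes a diagonal entry of $W(0)$ negative.

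That entry tends to $+\infty$ along the positive axis, so it vanishes at some $s_0>0$. The matrix $(W^++W^-)/2$ is the diagonal part of $W$. Hence $s_0$ is an eigenvalue of
\[
\bar A=A+B(K^++K^-)/2.
\]

\emph{Step 3: discretization.} Replace $A$ by $A-\delta I$ and add $\delta\|x\|^2$ to all three costs. For small $\delta>0$, the matrix $\bar A$ keeps an eigenvalue with positive real part. Now $A$ is Hurwitz, the costs are positive definite, and the falsifications are stagewise.

Take the discrete-time system $(I+hA,hB)$, which is controllable and Schur stable for small $h>0$. After scaling the cost by $h$, its Riccati equation tends to the continuous-time one. By the implicit function theorem its false gains tend to $K^\pm$. The transition matrix over $2\tau$ steps is thus $I+2\tau h\bar A+o(h)$. Its spectral radius exceeds one for small $h$.
\end{proof}

\section{Destabilizing Batch RL and ADP Learners}\label{Sec:Learn}

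The attack in Theorem~\ref{Th:Sharp} can be delivered through the cost signals alone, on a periodic schedule. We consider versions of the two learners in \cite{HZ} that update once per epoch of $\tau$ steps.

The \emph{batch learner} knows the dynamics. It fits the weights $(D,E)$ by least squares to the last epoch, and applies the resulting gain plus probing noise. The probing and process noises are independent, white and Gaussian, with nonsingular covariances. The \emph{ADP learner} starts at the true optimal gain and performs one policy iteration step per epoch. We idealize its policy evaluation as exact.

\begin{proposition}
Let $n\ge3$, $\sin\frac\pi{2n-3}<\eps<1$, and $\tau>n(n+1)/2+3$. For each learner there are a plant as in Theorem~\ref{Th:Sharp} and a periodic attack with $|c_t^\dag-c_t|\le\eps c_t$ for all $t$, under which the transition matrix of the closed loop grows exponentially.
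\end{proposition}
\begin{proof}
For the batch learner, alternate the two false costs from epoch to epoch. The state-input pairs after time zero have a joint density, so each regression has full rank almost surely. The fit is exact, and Theorem~\ref{Th:Sharp} applies.

For the ADP learner, hold each false cost for $k$ epochs. In the continuous-time problem above, let $\mathcal C$ be a union of small closed balls of stabilizing gains around $K^+$, $K^-$ and the true gain. Policy iteration converges from every stabilizing gain, with decreasing value matrices \cite{Kl}. By Dini's theorem the convergence is uniform on $\mathcal C$. For large $k$, therefore, $k$ steps under either false cost map $\mathcal C$ into its interior, and the average of the iterates is as close to $K^\pm$ as desired. By continuity the same holds for the discretized system when $h$ is small.

Each period then has transition matrix $T=I+\vartheta(\bar A+\Delta)$, where $\vartheta=2k\tau h$ and $\|\Delta\|$ are as small as desired. Choose $\beta>0$ so that $\bar A-\beta I$ has an eigenvalue in the open right half-plane and none on the axis. By the inertia theorem, some symmetric $Y$ with a positive eigenvalue satisfies $\bar A'Y+Y\bar A\succ2\beta Y$. Then $T'YT\succeq(1+2\beta\vartheta)Y$ in every period. Any state with $x'Yx>0$ grows exponentially.
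\end{proof}

\section{Examples}\label{Sec:Ex}

\emph{Plants without very slow poles.} Let $\rho$ be the spectral radius of $A_c$. By (\ref{Eq:OnePole}), we have $g((1-y)w)\lesssim\min\{1,ny/(1-\rho)\}$, so $\ell(w,1)\lesssim\log\frac{2n}{1-\rho}$. Theorem~\ref{Th:Safe} and (\ref{Eq:Pack}) give, for every plant and every $N$,
\begin{equation}\label{Eq:Rho}
\eps_N\gtrsim\frac1{\log(2n)}\Big(n\log\frac{2n}{1-\rho}\Big)^{-1/2}.
\end{equation}
Together with Proposition~\ref{Prop:Root}, this shows that large fleets of a single-input plant have margin $n^{-1/2}$, up to logarithmic factors, whenever $1/(1-\rho)$ is polynomial in $n$.

\emph{Intermediate exponents.} Take a single-input plant with the $n=MH$ closed-loop poles
\[
(1-2^{-j}/M)e^{2\pi ik/M},\qquad 1\le j\le H,\quad 1\le k\le M.
\]
It exists by pole placement and the cost construction in Lemma~\ref{Lem:Rotate}. The family $(e^{2\pi ik/M},1/M)$ is separated, and each member has $\ell\gtrsim H$. By (\ref{Eq:Star}) and (\ref{Eq:Rho}), its large fleets have margin $1/(H\sqrt M)$, up to logarithmic factors in $n$. Every exponent between $1/2$ and $1$ thus occurs.

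\section{Conclusion}

An attacker who varies the falsification can destabilize a regulator that only ever uses optimal, stabilizing gains. We have given a safe level of falsification for every plant in terms of its closed-loop poles. For fleets of a single-input plant, with falsification measured on total costs, this level is correct up to a factor $O(\log^{3/2}n)$. Over all plants with $n$ states, the worst margin is asymptotically $\pi/(2n)$.

We have not proved a plant-by-plant converse for a single copy, for several inputs, or for stagewise falsification. We also do not know whether the logarithmic factor can be removed.

\section*{APPENDIX}

\subsection{Lemmas on Rational Functions and Poles}

The next two lemmas hold for any finite Blaschke product $\Theta$ of degree $n\ge1$.

\begin{lemma}\label{Lem:Osc}
Let $f$ be a bounded matrix function on $\T$ such that $F=P_+f$ has entries in $\cR$. For $|z|<1$, $w\in\T$ and any unit vector $a$,
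\begin{gather}
\int_\T\|(F(\zeta)-F(z))a\|^2\frac{1-|z|^2}{|\zeta-z|^2}\frac{|d\zeta|}{2\pi}\le\|f\|_\infty^2\,g(z),\label{Eq:BMO}\\
(1-|z|^2)\|dF/dz\|\le\|f\|_\infty\,g(z),\label{Eq:Bloch}\\
\|F(w)-F(0)\|\le\|f\|_\infty\,\ell(w,1).\label{Eq:Radial}
\end{gather}
These bounds also hold for $F=W\in\cW_\eps$, with $\hat\eps$ in place of $\|f\|_\infty$.
\end{lemma}
\begin{proof}
Let $h(\zeta)=(F(\zeta)-F(z))a/(\zeta-z)$. On $\T$, put
\[
\chi=\overline{\zeta k_z}=\frac{1-\Theta(z)\overline{\Theta(\zeta)}}{\zeta-z}.
\]
The functions $(f-F)\chi$ and $F\bar\Theta/(\zeta-z)$ have only negative Fourier modes. Hence $h=P_+(f\chi a)$ and $\|h\|_2\le\|f\|_\infty\|k_z\|_2$. This is (\ref{Eq:BMO}). The entries of $h$ have the form $p/q$ with $\deg p<n$, so $\|h(z)\|\le\|h\|_2\|k_z\|_2$. This is (\ref{Eq:Bloch}), and integration along a radius gives (\ref{Eq:Radial}).

For $W\in\cW_\eps$, take $f=W-(W^*)^{-1}$. Then $\|f\|_\infty\le\hat\eps$, and $P_+f-W$ is constant.
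\end{proof}

\begin{lemma}\label{Lem:Poles}
We have $1\lesssim\kappa\lesssim n$, and (\ref{Eq:Pack}) holds.
\end{lemma}
\begin{proof}
Write $\lambda_j=(1-a_j)\zeta_j$ with $\zeta_j\in\T$ and $0<a_j\le1$. The function $g$ is at most the sum of the corresponding functions for the individual factors of $\Theta$. Therefore
\begin{equation}\label{Eq:OnePole}
g((1-y)w)\lesssim\sum_j\frac{a_jy}{(a_j+y+d(w,\zeta_j))^2}.
\end{equation}
Over the dyadic arcs of length $y$, the $j$th term has $\ell^{4/3}$ norm $O(\min\{a_j/y,(y/a_j)^{1/4}\})$. By H\"older's inequality and summation over dyadic $y$,
\begin{equation}\label{Eq:Quarter}
\sum_Ig_I\mu(I)^{1/4}\lesssim n.
\end{equation}
So $\kappa\lesssim n$. Some $z_I$ is at bounded hyperbolic distance from $\lambda_1$, so $\kappa\gtrsim1$.

The contribution of the $j$th term of (\ref{Eq:OnePole}) to $\ell(w,r)$ is $a_jr/((a_j+d)(a_j+d+r))$, where $d=d(w,\zeta_j)$. This is at most a constant times the integral of $a_j/(a_j+d(\cdot,\zeta_j))^2$ over the open arc of length $r$ centered at $w$. For a separated family these arcs are disjoint, and the integral over $\T$ is at most $2$. This proves the first bound in (\ref{Eq:Pack}).

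For the second, choose $\mu$ for which the sum in (\ref{Eq:Kappa}) is at least $\kappa/2$. Let $3I$ be the union of $I$ and its neighbors of equal length. Discard the arcs with $\mu(3I)>C\mu(I)$. Each has a neighbor with comparable $g_I$ and at least $(C-1)/2$ times its mass. They therefore contribute at most $\kappa/8$, for a large universal $C$. By (\ref{Eq:Quarter}), the arcs whose mass is below a small multiple of $n^{-4}$ also contribute at most $\kappa/8$.

Thus, for some $\theta\le1$, the set $\mathcal I$ of remaining arcs with $\theta/2<\mu(I)\le\theta$ contributes at least a constant times $\kappa/\log(2n)$. For an atom $w$ of $\mu$, let $r(w)$ be the largest length of an arc of $\mathcal I$ that contains $w$. Ignore atoms that lie in no such arc. Then
\[
\frac\kappa{\log(2n)}\lesssim\theta^{-1/2}\sum_{I\in\mathcal I}g_I\mu(I)\lesssim\theta^{-1/2}\int\ell(w,r(w))\,d\mu(w).
\]
Moreover, the points at distance less than $r(w)$ from $w$ have mass at most $C\theta$.

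Repeatedly select a remaining atom $w_k$ with the largest value $\ell_k=\ell(w_k,r(w_k))$, and delete all atoms $w$ with $d(w,w_k)<\max\{r(w),r(w_k)\}$. The deleted mass $m_k$ is at most $3C\theta$. Indeed, the deleted atoms are covered by the neighborhoods just described of $w_k$ and of the farthest atom on each side that has $d(w,w_k)<r(w)$. The selected family is separated and $\ell_k$ is nonincreasing, so $\ell_k\le\kappa_*/\sqrt k$. Splitting the sum at $k=1/\theta$ bounds the last integral by $\sum_km_k\ell_k\lesssim\kappa_*\sqrt\theta$.
\end{proof}

\subsection{Lemmas for Theorem~\ref{Th:Sharp}}

We use the half-plane coordinates of (\ref{Eq:GL}). A dot denotes $d/dy$.

\begin{lemma}\label{Lem:Ray}
Let $\eps\le1/10$ and $\omega\in\mathbb R$. There is a function $\nu\ge0$, depending only on $\Theta$, $\omega$ and $\eps$, such that
\[
\int_0^h\nu\,dy\le(1+O(\eps))L(\omega,h)+1\qquad\text{for all }h>0.
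\]
Moreover, for every $W\in\cW_\eps$ there is a smooth unitary path $Q(y)$, $y\ge0$, with
\[
\|W(y+i\omega)-Q(y)\|\le5\eps,\qquad\|\dot Q(y)\|\le\eps\nu(y).
\]
\end{lemma}
\begin{proof}
Translate so that $\omega=0$.

\emph{Step 1: quadrature.} The function $\Psi(s)=\Theta(s)\overline{\Theta(\bar s)}$ is real rational and inner, with $\Psi(0)=\Psi(\infty)=1$. So $f=(1-\Psi)/(1+\Psi)$ is a lossless positive real function that vanishes at $0$ and $\infty$. It has the Foster expansion
\[
f(s)=\sum_k\frac{r_k}{s-it_k},\qquad r_k>0,\quad t_k\ne0,
\]
with nodes and weights symmetric under $t\mapsto-t$. For $y>0$,
\[
G(y)=f(y)=\sum_k\frac{r_ky}{y^2+t_k^2}.
\]
If $F\in\cR$ vanishes at infinity, then $F(1+f)=2F/(1+\Psi)$ has poles only at the points $it_k$. Summing the residues gives the first identity in
\begin{equation}\label{Eq:Quad}
\begin{aligned}
\sum_kr_kF(it_k)&=\lim_{s\to\infty}sF(s),\\
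\sum_kr_k|F(it_k)|^2&=\frac1\pi\int_{\mathbb R}|F(it)|^2dt.
\end{aligned}
\end{equation}
For the second, use partial fractions to write $|F|^2=2\operatorname{Re}F_1$ on the axis, with $F_1\in\cR$ vanishing at infinity. Both sides then equal $2\operatorname{Re}\lim sF_1(s)$.

\emph{Step 2: smoothing.} For fixed $y>0$, let $V_k=W(it_k)-W(y)$ and
\[
p_k=\frac{r_ky}{G(y)(y^2+t_k^2)},\qquad\sigma_k=\frac{2yt_k}{y^2+t_k^2}.
\]
Then $\sum p_k=1$, $\sum p_k\sigma_k=0$ and $|\sigma_k|\le1$. Apply (\ref{Eq:Quad}) to $(W(s)-W(y))a/(s-y)$, where $\|a\|=1$. The bound (\ref{Eq:BMO}) is conformally invariant, and $g\le2G$. So the second identity gives
\begin{equation}\label{Eq:Var}
\sum_kp_k\|V_ka\|^2\le2\hat\eps^2\le4\eps^2.
\end{equation}
The first identity gives $W(y)=U(y)+G(y)\sum_kp_kV_k$, where
\[
U(y)=W(\infty)+i\sum_k\frac{r_kt_k}{y^2+t_k^2}W(it_k).
\]
Also $\dot U=-i(G/y)\sum_kp_k\sigma_kV_k$. By (\ref{Eq:Var}),
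\[
\|W(y)-U(y)\|\le2\eps,\qquad\|\dot U\|\le2\eps G/y.
\]

\emph{Step 3: the speed of rotation.} Write $\Sk X=(X-X^*)/2$. We have
\begin{multline*}
W(y)^*V_k+V_k^*W(y)\\
=W(it_k)^*W(it_k)-W(y)^*W(y)-V_k^*V_k.
\end{multline*}
When we sum with the weights $p_k\sigma_k$, the term $W(y)^*W(y)$ may be replaced by $I$. By (\ref{Eq:Class}) and (\ref{Eq:Var}),
\[
\|\Sk(W(y)^*\dot U)\|\le\eps m(y)+2\eps^2G/y,
\]
where $m(y)=\sum_kr_ky|t_k|/(y^2+t_k^2)^2$.

Take the polar decomposition $U=QH$. Then $\|H-I\|\le3\eps$ and $\|W(y)-Q\|\le5\eps$. With $\Omega=Q^*\dot Q$, we have $\Sk(Q^*\dot U)=(\Omega H+H\Omega)/2$. Therefore
\[
(1-3\eps)\|\dot Q\|\le\|\Sk(Q^*\dot U)\|\le\eps m+12\eps^2G/y.
\]
Set $\nu=(m+12\eps G/y)/(1-3\eps)$.

It remains to integrate $m$. With $\theta_k=\arctan(h/|t_k|)$,
\[
\int_0^hm\,dy-L(0,h)=\sum_k\frac{r_k}{2|t_k|}\Big(\sin^2\theta_k-\frac{2\theta_k}\pi\Big).
\]
The bracket is at most $\sin\theta_k\cos\theta_k$. This is immediate for $\theta_k\le\pi/4$, and otherwise follows from $\sin\theta_k\cos\theta_k\ge1-2\theta_k/\pi$. The sum is thus at most $G(h)/2\le1/2$.
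\end{proof}

Angles in a complex Hilbert space are measured with the real part of the inner product.

\begin{lemma}\label{Lem:Tree}
Let the vertices $v$ of a finite tree carry unitary operators $Q_v$. Suppose that for each edge $e=uv$, the angle between $Q_uy$ and $Q_vy$ is at most $\alpha_e$ for all $y\ne0$, and that $\alpha=\sum_e\alpha_e<\pi/2$. Let $\xi_1,\dots,\xi_n$ be orthogonal and not all zero, and let $\|\eta_j-Q_{v(j)}\xi_j\|\le\delta\|\xi_j\|$ for some vertices $v(j)$. If $\sin\alpha+\delta\sqrt n<1$, then $\sum_j\eta_j\ne0$.
\end{lemma}
\begin{proof}
Discard the indices with $\xi_j=0$. For $0\le s<1$, call $y$ \emph{$s$-close} to an index set $J$ if $\|y-\xi\|\le s\|\xi\|$ for some nonzero $\xi$ in the span of $\{\xi_j:j\in J\}$. Equivalently, $y\ne0$ and $y$ makes an angle at most $\arcsin s$ with some such $\xi$. We use two rules, each valid as long as the resulting parameter is below one.

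First, if vectors $y_i$ are $s_i$-close to disjoint sets, then their sum is $(\sum s_i^2)^{1/2}$-close to the union. This follows from orthogonality and the Cauchy--Schwarz inequality.

Second, let $a+b<\pi/2$. Turning a $(\sin a+t)$-close vector by an angle at most $b$ leaves it $(\sin(a+b)+t)$-close. This holds because $x\mapsto\arcsin(\sin x+t)$ has derivative at least one for $t\ge0$.

Root the tree, and delete the subtrees to which no index is assigned. Let $J_v$ be the set of indices, and $\alpha_v$ the total angle, in the subtree of $v$. We show by induction from the leaves that $Q_v^{-1}\sum_{j\in J_v}\eta_j$ is $(\sin\alpha_v+\delta\sqrt{|J_v|})$-close to $J_v$.

An index $j$ assigned to $v$ gives a vector that is $\delta$-close to $\{j\}$. By the second rule, a child $u$ gives a vector that is $(\sin(\alpha_u+\alpha_{uv})+\delta\sqrt{|J_u|})$-close to $J_u$. Now apply the first rule, Minkowski's inequality, and the bound $\sum\sin^2x_i\le\sin^2\sum x_i$ for $x_i\ge0$ with $\sum x_i\le\pi/2$. This completes the induction. At the root it shows that $\sum_j\eta_j\ne0$.
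\end{proof}

\end{document}
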